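# Not far beyond the spectral gap: The role of symmetry in decentralized learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Vogels, Hendrikx and Jaggi proposed to judge a communication graph by its *effective number of neighbors*, a curve computed from the whole spectrum of the gossip matrix, instead of by its spectral gap. We determine how much this curve can add. On every vertex-transitive graph with uniform weights, of any size and degree, its reciprocal equals an explicit function of the number of workers and the spectral gap, up to an error of optimal order. On their quadratic problem with noise level $\zeta$, these two numbers therefore fix the inverse of the largest learning rate to within $O(\sqrt{\zeta\log\zeta})$. The reason is a rigidity theorem: the slow modes of any such graph are those of a circle. Regularity cannot replace symmetry. We construct 3-regular graphs of equal size and comparable gap that overtake each other arbitrarily often as the noise grows, each time by a polynomial factor.

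## 1 Introduction

In decentralized SGD (D-SGD), averaging with neighbors suppresses gradient noise and so permits larger learning rates. Vogels et al. [1] measure this benefit by the effective number of neighbors $n_W(\gamma)$. They observe that the spectral gap can rank topologies incorrectly, and that the best topology depends on the task.

Their measure replaces one number by a curve. How many different curves can occur? The answer limits what any analysis based on the full spectrum can gain over one based on the gap.

We show that the answer depends on symmetry. A graph is *vertex-transitive* if any worker can be mapped to any other by an automorphism. Rings, tori, hypercubes and all other Cayley graphs have this property. For every connected vertex-transitive graph with uniform weights, $n$ workers and spectral gap $\rho$, we prove that
$$
\frac1{n_W(1-\epsilon)}=\frac{z\coth z}{n}+O\!\Big(\epsilon\log\frac2\epsilon\Big),\qquad z=\pi\sqrt{\frac{\epsilon}{2\rho}},
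$$
with an absolute constant (Section 4). Among such graphs of a given size and bounded degree, choosing the largest gap loses at most a factor $O(\sqrt{\log\zeta})$ in the learning rate of the toy problem of [1].

Two constructions mark the limits of this result (Section 5). The first shows that no formula in the size, degree and gap has an error of smaller order. The second shows that on graphs that are only regular, the ranking can reverse any number of times, by polynomial factors.

## 2 Related work

**Topology in D-SGD.** Standard rates involve the graph through its spectral gap [3]. The extended version [2] of [1] bounds $1/n_W(1-\epsilon)$ by a quantity of order $1/n+\epsilon/(\epsilon+\rho)$, and obtains finer bounds when a spectral dimension is known. Takezawa et al. [4] replace the inverse gap in the noise terms of convex and non-convex rates by an average over all eigenvalues, which they estimate numerically for particular graphs. We evaluate both spectral quantities on all vertex-transitive graphs at once.

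**Transitive graphs of slow growth.** Our proof uses the structure theorem for approximate groups of Breuillard, Green and Tao [5]. Benjamini, Finucane and Tessera [6] used it to show that transitive graphs with $n=o(\mathrm{diam}^2)$ converge to a circle as metric spaces. Tessera and Tointon [7, 8] developed a finitary structure theory and bounded effective resistances. Berestycki, Hermon and Teyssier [9] derived return-probability estimates for bounded degree.

These are the closest results. Together with [10], they give the order of magnitude of our formula up to factors that depend on the degree. We add a statement about each individual eigenvalue, the exact leading term, and an error that is uniform in the degree. The diameter cannot play the role of the gap in such a statement. In a ring of cliques, joining consecutive cliques by matchings or completely gives comparable diameters but very different gaps.

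**Techniques.** Lemma 2 is the spectral embedding argument of Lyons and Oveis Gharan [11]. Lemma 3 is a structural statement of the kind found in [7, 12], and we derive the form we need from [5]. Describing slow modes by harmonic forms follows Kotani and Sunada's work on crystal lattices [13]. Our second construction adapts the idea of graphs and fractals whose geometry is prescribed scale by scale [14, 15].

## 3 A toy problem: the largest stable learning rate

Workers sit on a connected $k$-regular simple graph with $n\ge2$ vertices. The gossip matrix $W$ gives weight $1/(k+1)$ to a worker and to each of its neighbors. These are the Metropolis–Hastings weights used in [1]. We write its eigenvalues as $1=\lambda_0>\lambda_1\ge\dots\ge\lambda_{n-1}$, and set $s_j=1-\lambda_j$ and $\rho=s_1$. For a decay $\gamma=1-\epsilon\in[0,1)$, the effective number of neighbors is given by
$$
\frac1{n_W(\gamma)}=\frac1n\sum_{j=0}^{n-1}\frac{\epsilon\lambda_j^2}{1-\gamma\lambda_j^2}.\tag{1}
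$$

In the toy problem of [1], all workers start from the same nonzero point of $\mathbb R^d$ and iterate
$$
\mathbf x_i\leftarrow\sum_j w_{ij}\big(\mathbf x_j-\eta\,\mathbf d_j\mathbf d_j^\top\mathbf x_j\big)
$$
with fresh independent standard Gaussian vectors $\mathbf d_j$. The noise level is $\zeta=d+2$. We call $\eta\in(0,1]$ *stable* if $\sum_{t,i}\mathbb E\|\mathbf x_i^{(t)}\|^2<\infty$, and write $\eta_{\max}$ for the supremum of the stable learning rates.

**Lemma 1.** Let $\gamma=(1-\eta)^2$ and $b_i=[W^2(I-\gamma W^2)^{-1}]_{ii}$. Then $\eta$ is stable if $(\zeta-1)\eta^2b_i<1$ for all $i$, and unstable if $(\zeta-1)\eta^2b_i\ge1$ for all $i$.

The proof is in Appendix B. On a vertex-transitive graph all $b_i$ are equal, so stability is equivalent to
$$
\frac{\zeta-1}{n_W((1-\eta)^2)}<\frac2\eta-1,\tag{2}
$$
in agreement with the exact rate in [1]. Since $b_i\ge[W^2]_{ii}=1/(k+1)$, we always have
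$$
\frac1{\eta_{\max}}\ge\sqrt{\frac{\zeta-1}{k+1}}.\tag{3}
$$

## 4 Theoretical analysis

**Assumption A.** The graph of Section 3 is vertex-transitive.

Throughout this section, $C$ and all implied constants are absolute. In particular, they do not depend on the degree.

**Theorem 1.** Under Assumption A, for every $1\le j<n$,
$$
\left|\frac1{s_j}-\frac1{\lceil j/2\rceil^2\rho}\right|\le C\,\frac nj .
$$

The numbers $\rho,\rho,4\rho,4\rho,9\rho,9\rho,\dots$ are the nonzero Laplace eigenvalues of a circle. Any mode whose relaxation time is much longer than $n/j$ must follow this pattern. In particular, $s_j\ge\min\{j^2\rho,\ j/n\}/C$.

*Proof sketch.* Many small eigenvalues force a ball of subquadratic volume. By [5], a bounded-index group of automorphisms then acts commutatively on the slow modes. This lets us label those modes by the points of a lattice, with eigenvalues close to squared lengths. If the labels spanned two dimensions, their integer combinations would produce more slow modes than the trace of $W^2$ allows. So the labels lie on a line. Appendix C gives the full proof.

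Define the prediction from size and gap,
$$
h(\epsilon)=\frac1n\sum_{l\in\mathbb Z}\frac{\epsilon}{\epsilon+2\rho l^2}=\frac{z\coth z}{n},\qquad z=\pi\sqrt{\frac\epsilon{2\rho}}.
$$

**Theorem 2.** Under Assumption A, for all $\epsilon\in(0,1]$,
$$
\left|\frac1{n_W(1-\epsilon)}-h(\epsilon)\right|\le C\epsilon\log\frac2\epsilon.\tag{4}
$$
Moreover,
$$
\left|\frac1n\sum_{j=1}^{n-1}\frac{\lambda_j^2}{1-\lambda_j^2}-\frac{\pi^2}{6n\rho}\right|\le C\log n.\tag{5}
$$

Equation (4) evaluates the quantity in the convex guarantees of [1], and (5) evaluates the one in [4]. On symmetric graphs, the full spectrum thus improves the classical noise coefficient $1/\rho$ by a factor of order $n$, until it reaches order $\log n$.

Let $\hat\eta$ be the supremum of the $\eta\in(0,1]$ that satisfy (2) with $h(\eta(2-\eta))$ in place of $1/n_W((1-\eta)^2)$. It depends only on $n$, $\rho$ and $\zeta$. Since $z\coth z\asymp1+z$,
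$$
\frac1{\hat\eta}\asymp1+\frac\zeta n+\Big(\frac{\zeta^2}{n^2\rho}\Big)^{1/3}.
$$

**Corollary 3.** Under Assumption A,
$$
\left|\frac1{\eta_{\max}}-\frac1{\hat\eta}\right|\le C\sqrt{\zeta\log\zeta}.
$$
If a second vertex-transitive graph has degree $k'$, at most as many workers and at most as large a gap, then its threshold satisfies $\eta'_{\max}\le C\sqrt{k'\log\zeta}\;\eta_{\max}$ for every $\zeta$.

Appendix D proves Theorem 2 and Corollary 3.

## 5 Analysis of examples

**The error term is necessary.** For an integer $M\ge1$, consider the tori with side lengths
$$
3M^2\times3M^2\times3\qquad\text{and}\qquad3M^2\times3M\times3M .
$$
They have exactly the same size, degree and spectral gap. Their eigenvalues are $\lambda=(1+2\sum_{i=1}^3\cos\theta_i)/7$ with $\theta\in[-\pi,\pi]^3$, and $1-\gamma\lambda^2\asymp\epsilon+|\theta|^2$.

As $M\to\infty$, (1) converges to an average over $[-\pi,\pi]^2\times\{0,\pm2\pi/3\}$ for the first torus, and over $[-\pi,\pi]^3$ for the second. Integrating in polar coordinates, these averages are of order $\epsilon\log(2/\epsilon)$ and $\epsilon$. By (2), for $M$ large in terms of $\zeta$, the values of $1/\eta_{\max}$ are of order $\sqrt{\zeta\log\zeta}$ and $\sqrt\zeta$. No prediction from $(n,k,\rho)$ can therefore improve the order of the error in (4) or in Corollary 3.

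**Symmetry is necessary.** On regular graphs, the growth of $1/\eta_{\max}$ can be switched at will between the exponents $1/2$ and $2/3$ in $\zeta$.

**Theorem 4.** For every word $\omega\in\{3,4\}^p$ and every even $M\ge2$, there is a connected 3-regular graph on which
$$
\frac1{\eta_{\max}}\asymp M^{\omega_1+\dots+\omega_j}\qquad\text{at }\zeta=M^{6j},\quad j=1,\dots,p .
$$
Its gap is $\rho\asymp M^{-\sum_j\omega_j}$. Its size is $n\asymp M^{\sum_j(6-\omega_j)}$ and does not depend on the order of the letters. The constants depend only on $p$.

The proof is in Appendix E. Compare repetitions of $3443$ with repetitions of $4334$. The two graphs have equal size and comparable gaps, but the ratio of their thresholds alternates between order $M$ and order $1/M$ as often as we like. At the first noise level, $M=\zeta^{1/6}$.

Now append a $3$ to one word and a $4$ to the other. The first graph gains a factor of order $M$ over the second in both size and gap, and all the reversals remain. By Corollary 3, this cannot happen for 3-regular vertex-transitive graphs.

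## 6 Conclusion

On symmetric graphs of bounded degree, the size and the spectral gap determine the effective number of neighbors up to a logarithm, and that logarithm is attained. Without symmetry, the curve can carry new information at arbitrarily many scales.

Our results concern static graphs with uniform weights. Some restriction on the weights is needed, as the matrix $(1-\rho)I+\rho\mathbf 1\mathbf 1^\top/n$ from [2] shows. The constant $C$ comes from [5] and is not explicit, so our theorems do not address the constant-factor differences that [1] measures with 32 workers. Finding an explicit constant remains open.

## References

[1] T. Vogels, H. Hendrikx, M. Jaggi. Beyond spectral gap: The role of the topology in decentralized learning. NeurIPS, 2022.

[2] T. Vogels, H. Hendrikx, M. Jaggi. Beyond spectral gap (extended). arXiv:2301.02151.

[3] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.

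[4] Y. Takezawa, A. Koloskova, S. Stich. Improved convergence analysis of topology dependence in decentralized SGD. ICML, 2026. arXiv:2606.09154.

[5] E. Breuillard, B. Green, T. Tao. The structure of approximate groups. Publ. Math. IHÉS, 2012.

[6] I. Benjamini, H. Finucane, R. Tessera. On the scaling limit of finite vertex transitive graphs with large diameter. Combinatorica, 2017.

[7] R. Tessera, M. Tointon. A finitary structure theorem for vertex-transitive graphs of polynomial growth. Combinatorica, 2021.

[8] R. Tessera, M. Tointon. Sharp relations between volume growth, isoperimetry and escape probability in vertex-transitive graphs. arXiv preprint, 2020.

[9] N. Berestycki, J. Hermon, L. Teyssier. On the universality of fluctuations for the cover time. arXiv preprint, 2022.

[10] P. Diaconis, L. Saloff-Coste. Moderate growth and random walk on finite groups. GAFA, 1994.

[11] R. Lyons, S. Oveis Gharan. Sharp bounds on random walk eigenvalues via spectral embedding. IMRN, 2018.

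[12] E. Breuillard, M. Tointon. Nilprogressions and groups with moderate growth. Adv. Math., 2016.

[13] M. Kotani, T. Sunada. Albanese maps and off diagonal long time asymptotics for the heat kernel. Comm. Math. Phys., 2000.

[14] M. Barlow, B. Hambly. Transition density estimates for Brownian motion on scale irregular Sierpinski gaskets. Ann. IHP Probab. Stat., 1997.

[15] M. Barlow. Which values of the volume growth and escape time exponent are possible for a graph? Rev. Mat. Iberoam., 2004.

[16] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. Mem. AMS, 2008.

## Appendix A Notation

We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants, and put $q=k+1$. The automorphism group is $\Gamma$, and $\mathbb E_g$ is the uniform average over it. We fix a vertex $o$, and let $\beta(r)$ be the number of vertices within distance $r$ of $o$.

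For a complex function $f$ on the vertices,
$$
\|f\|^2=\frac1n\sum_x|f(x)|^2,\qquad
\mathcal E(f)=\langle f,(I-W)f\rangle=\frac1{2nq}\sum_{(x,y)}|f(x)-f(y)|^2,
$$
where the last sum is over ordered edges. The span of the eigenvectors of $I-W$ with eigenvalue at most $s$ is $E(s)$, and $N(s)=\dim E(s)$. Since $\operatorname{Tr}W^2=n/q$,
$$
N(1/2)\le4n/q.\tag{6}
$$

## Appendix B Random quadratics

*Proof of Lemma 1.* The noise $\boldsymbol\xi_i=(\mathbf d_i\mathbf d_i^\top-I)\mathbf x_i$ has conditional mean zero and conditional second moment $(\zeta-1)\|\mathbf x_i\|^2$. Noises at different workers or times are orthogonal. Unrolling the iteration gives
$$
\mathbf x^{(t)}=(1-\eta)^t\mathbf x^{(0)}-\eta\sum_{u=1}^t(1-\eta)^{u-1}W^u\boldsymbol\xi^{(t-u)} .
$$
The errors $e_i^{(t)}=\mathbb E\|\mathbf x_i^{(t)}\|^2$ therefore satisfy
$$
e^{(t)}=\gamma^te^{(0)}+\sum_{u=1}^tB_ue^{(t-u)},\qquad [B_u]_{ij}=(\zeta-1)\eta^2\gamma^{u-1}([W^u]_{ij})^2 .
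$$
All terms are nonnegative, so $\sum_te^{(t)}=(1-\gamma)^{-1}\sum_{l\ge0}B^le^{(0)}$ with $B=\sum_uB_u$. The vector $e^{(0)}$ is a positive multiple of $\mathbf 1$, and row $i$ of $B$ sums to $(\zeta-1)\eta^2b_i$. Both claims follow. ∎

## Appendix C Rigidity of the spectrum

Assumption A holds throughout this appendix.

### C.1 Many small eigenvalues force small balls

**Lemma 2.** Let $s\ge\rho$, suppose that $\delta=\sqrt{qs}\le1/12$, and put $R=1/(2\delta)$. For all $f\in E(s)$ and all vertices $x,y$,
$$
\mathbb E_g|f(gx)-f(gy)|^2\le2\delta^2\operatorname{dist}(x,y)^2\|f\|^2.\tag{7}
$$
Moreover,
$$
qR/6\le\beta(R)\le2n/N(s).\tag{8}
$$

*Proof.* The orbit of an ordered edge has at least $n$ elements. For adjacent $x,y$, the left side of (7) is thus at most $2q\mathcal E(f)\le2\delta^2\|f\|^2$. Minkowski's inequality along a shortest path gives (7).

Let $P$ be the real matrix of the orthogonal projection onto $E(s)$, and let $N=N(s)$. It is $\Gamma$-invariant, so $P_{xx}=N/n$. Summing (7) over an orthonormal basis of $E(s)$ gives
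$$
2N-2nP_{xy}\le2\delta^2\operatorname{dist}(x,y)^2N .
$$
Hence $P_{oy}\ge3N/(4n)$ on the ball of radius $R$. Since $\sum_yP_{oy}^2=N/n$, we get $\beta(R)\le16n/(9N)$.

As $N\ge2$, this ball is not the whole graph, so some geodesic from $o$ leaves it. The closed neighborhoods of every third vertex on this geodesic are disjoint. Thus $\beta(R)\ge q\lfloor R/3\rfloor\ge qR/6$. ∎

### C.2 Small balls force short commutators

A finite subset $A$ of a group is a *$K_0$-approximate group* if it is symmetric, contains the identity, and $A^2\subseteq XA$ for a symmetric set $X\subseteq A^3$ with $|X|\le K_0$.

**Theorem (Breuillard–Green–Tao [5, Theorem 1.6]).** For every $K_0$ there is a constant $C_0$ with the following property. If $A$ is a $K_0$-approximate group in a group $\Gamma$, then there are a subgroup $\Gamma_1\le\Gamma$ and a finite normal subgroup $H_1$ of $\Gamma_1$ such that

1. $A$ is covered by $C_0$ left cosets of $\Gamma_1$;
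2. $\Gamma_1/H_1$ is nilpotent of step at most $C_0$ and is generated by at most $C_0$ elements;
3. $H_1\subseteq A^4$.

**Lemma 3.** There are absolute constants $c_1\in(0,1]$ and $m_0$ with the following property. If $R\ge1$ and $\beta(R)\le c_1qR^2$, then $\Gamma$ has a normal subgroup $\Delta$ of index at most $m_0$ such that $\operatorname{dist}(o,go)\le R$ for all $g\in[\Delta,\Delta]$.

*Proof.* Let $S=\{g:\operatorname{dist}(o,go)\le1\}$. This set is symmetric and generates $\Gamma$. For integers $r\ge1$ we have $S^r=\{g:\operatorname{dist}(o,go)\le r\}$ and $|S^r|/|S|=\beta(r)/q$. Since $\beta(R)\ge q$, taking $c_1$ small makes $R$ as large as we wish.

**Step 1: a nilpotent quotient.** For large $R$, there are at least $\frac15\log_5R$ radii of the form $r_0=5^i\lceil R^{1/4}\rceil\le\sqrt R$. The product of their ratios $\beta(5r_0)/\beta(r_0)$ is at most $\beta(R)/q\le R^2$. Fix one whose ratio is at most $5^{10}$.

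Take a maximal $X\subseteq S^{4r_0}$ for which the sets $xS^{r_0}$ are disjoint. Then $|X|\le5^{10}$ and $S^{4r_0}\subseteq XS^{2r_0}$. So $A=S^{2r_0}$ is a $2\cdot5^{10}$-approximate group, and the theorem gives $\Gamma_1$ and $H_1$ with an absolute $C_0$.

The number of left cosets of $\Gamma_1$ that meet $S^i$ increases strictly with $i$ until all are met. Since $2r_0\ge C_0$, the index of $\Gamma_1$ is at most $C_0$.

Let $\Delta$ and $H$ be the intersections of all conjugates of $\Gamma_1$ and of $H_1$. Both are normal in $\Gamma$, the index $m$ of $\Delta$ is bounded, and $H\subseteq S^{8r_0}$. The group $\Lambda=\Delta/H$ embeds in a product of at most $C_0$ copies of $\Gamma_1/H_1$. That product has bounded step and a subnormal series of bounded length with cyclic factors. Hence $\Lambda$ is nilpotent of bounded step and has a bounded number of generators.

**Step 2: the abelianization is nearly cyclic.** Every coset of $\Delta$ meets $S^m$, so $T=S^{2m+1}\cap\Delta$ generates $\Delta$ by Schreier's lemma. Some coset contains $|S|/m$ elements of $S$, so $|T|\ge|S|/m$. Write $\mathsf A=\Lambda/[\Lambda,\Lambda]$ additively. Let $\bar T$ be the image of $T$ in $\mathsf A$, and $l\bar T$ its $l$-fold sumset.

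Put $r=\lfloor\theta R\rfloor$, where the absolute constant $\theta>0$ is chosen small before $c_1$ is chosen. Lift each element of $(2r+1)\bar T$ to $T^{2r+1}$, and multiply the lifts by a largest fiber of $T\to\bar T$. The products are distinct, so
$$
\frac{|(2r+1)\bar T|}{|\bar T|}\le\frac{|T^{2r+2}|}{|T|}\le\frac{m\beta(R)}q\le mc_1R^2<(r/3)^2.\tag{9}
$$

We claim that
$$
\mathsf A=\langle a\rangle+2r\bar T\qquad\text{for some }a\in\bar T.\tag{10}
$$
This is clear if $\mathsf A=r\bar T$. Otherwise, adjoin the elements of $\bar T$ one at a time to the trivial subgroup. Let $\mathsf B=\mathsf B'+\langle a\rangle$ be the first subgroup not contained in $r\bar T$, so that $\mathsf B'\subseteq r\bar T$. Since $\mathsf B$ is generated by elements of $\bar T$, it contains an element $x_i$ of $\bar T$-word length exactly $i$ for each $0\le i\le r$.

Suppose that $\mathsf A\ne\mathsf B+r\bar T$. Then for each $0\le j\le r$ there is $y_j\in r\bar T$ whose image in $\mathsf A/\mathsf B$ has word length exactly $j$. The sets $x_i+y_j+\bar T$, with $i$ and $j$ multiples of 3, are disjoint: if two meet, reduction modulo $\mathsf B$ gives $j=j'$, and then $i=i'$. They all lie in $(2r+1)\bar T$, which contradicts (9). So $\mathsf A=\mathsf B+r\bar T$, and (10) follows.

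**Step 3: commutators are short.** Let $\Lambda_1=\Lambda$, $\Lambda_{i+1}=[\Lambda,\Lambda_i]$ and $\mathsf A_i=\Lambda_i/\Lambda_{i+1}$. The *length* of an element of $\mathsf A_i$ is the least $T$-word length of a representative. The commutator induces biadditive maps $\mathsf A\times\mathsf A_i\to\mathsf A_{i+1}$ whose values generate $\mathsf A_{i+1}$. Since $\mathsf A$ has boundedly many generators, each element of $\mathsf A_{i+1}$ is a sum of boundedly many values $[x,y]$. The length of $[x,y]$ is at most twice the sum of the lengths of $x$ and $y$.

For $i=1$, use (10) to write $x=\mu a+u$ and $y=\nu a+v$, with integers $\mu,\nu$ and $u,v\in2r\bar T$. Choose $v'\in2r\bar T$ congruent to $\mu v-\nu u$ modulo $\langle a\rangle$. The commutator map is alternating, so
$$
[x,y]=[a,v']+[u,v].
$$
Thus every element of $\mathsf A_2$ has length $O(r)$. For $i\ge2$, the identity $[x,y]=[a,\mu y]+[u,y]$ passes this property from $\mathsf A_i$ to $\mathsf A_{i+1}$.

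The step is bounded, so every element of $\Lambda_2$ has $T$-word length at most $Cr$, with $C$ independent of $\theta$ and $c_1$. Every element of $[\Delta,\Delta]$ therefore moves $o$ by at most $(2m+1)Cr+8\sqrt R$. This is at most $R$ for small $\theta$ and large $R$. ∎

### C.3 The slow modes are those of a circle

**Lemma 4.** There are absolute constants $K,C_1,c_0>0$ with the following property. Suppose that $s\ge\rho$ and $N(s)\ge Kns$, and put $\delta=\sqrt{qs}$. Then $\delta\le\min\{1/12,1/C_1\}$. Moreover, there is $\kappa\ge c_0q/(16n^2)$ such that, for $1\le j<n$ and $J=\lceil j/2\rceil$:

(a) if $J^2\kappa\le c_0/q$, then $s_j\le J^2\kappa$;

(b) if $s_j\le s$, then $s_j\le J^2\kappa\le(1+C_1\delta)s_j$.

*Proof.* We choose $K$ last. The hypothesis gives $s\le1/K$, and then (6) gives $\delta^2\le4/K$. So $\delta$ is as small as we wish. With $R=1/(2\delta)$, (8) gives $\beta(R)\le2/(Ks)=8qR^2/K$. Lemma 3 therefore provides a subgroup $\Delta$ of index $m\le m_0$.

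**Step 1: $\Delta$ acts commutatively on $E(s)$.** Let $\Pi f(x)$ be the average of $f(g'x)$ over $g'\in[\Delta,\Delta]$. This is an orthogonal projection that commutes with $W$. The subgroup $[\Delta,\Delta]$ is normal in $\Gamma$, so by Jensen's inequality and (7), every $f\in E(s)$ satisfies
$$
\|f-\Pi f\|^2=\mathbb E_g\big|f(go)-\mathbb E_{g'}f(gg'o)\big|^2\le2\delta^2R^2\|f\|^2=\tfrac12\|f\|^2 .
$$
A projection of norm less than one is zero. Hence $[\Delta,\Delta]$ fixes every element of $E(s)$.

For a one-dimensional character $\chi$ of $\Delta$, let
$$
F_\chi=\{f: f(gx)=\chi(g)f(x)\text{ for all }g\in\Delta\text{ and all }x\}.
$$
These spaces are $W$-invariant and mutually orthogonal. We have shown that $E(t)=\bigoplus_\chi\big(E(t)\cap F_\chi\big)$ for $t\le s$.

**Step 2: a lattice of forms.** Each $\Delta$-orbit of vertices or of ordered edges has at least $n/m$ elements. There are at most $m$ vertex orbits, so every vertex is within distance $m$ of every orbit.

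A *form* is a real, antisymmetric, $\Delta$-invariant function $\alpha$ on ordered edges. Put $Q(\alpha)=\frac1{2nq}\sum_{(x,y)}\alpha(x,y)^2$. The bound on orbit sizes gives
$$
\max|\alpha|^2\le2mq\,Q(\alpha).\tag{11}
$$
Let $\mathcal H$ be the additive group of forms that have zero divergence, meaning $\sum_y\alpha(x,y)=0$ for every $x$, and whose sum along every closed walk lies in $2\pi\mathbb Z$. Let $\mathcal H(t)=\{\alpha\in\mathcal H:Q(\alpha)\le t\}$.

For $\alpha\in\mathcal H$, define $\varphi_\alpha(x)=\exp(\mathrm i\sum\alpha)$, summing along any walk from $o$ to $x$. Then $\chi_\alpha(g)=\varphi_\alpha(go)$ is a character of $\Delta$, and
$$
\varphi_\alpha\in F_{\chi_\alpha},\qquad\|\varphi_\alpha\|=1,\qquad\mathcal E(\varphi_\alpha)\le Q(\alpha).
$$
So $I-W$ has an eigenvalue at most $Q(\alpha)$ on $F_{\chi_\alpha}$.

Suppose that $\chi_\alpha=1$ and $(2m+1)\max|\alpha|<2\pi$. Then $\varphi_\alpha=1$ on the orbit of $o$, so $\varphi_\alpha=e^{\mathrm iu}$ for a real function with $|u|\le m\max|\alpha|$. The number $\alpha(x,y)-u(y)+u(x)$ lies in $2\pi\mathbb Z$ and has modulus below $2\pi$, so it vanishes. Zero divergence makes $u$ harmonic and hence constant. Thus $\alpha=0$.

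Apply this to differences of forms and use (11). For a small absolute $c_0\le1$, the map $\alpha\mapsto\chi_\alpha$ is injective on $\mathcal H(c_0/q)$. With (6), this gives
$$
|\mathcal H(t)|\le N(t)\le4n/q\qquad(t\le c_0/q).\tag{12}
$$

**Step 3: every slow mode comes from the lattice.** Let $t\le s$ and $f\in E(t)\cap F_\chi$ with $\|f\|=1$. The quantity $|f(x)-f(y)|$ is constant on edge orbits, so it is at most $\sqrt{2m}\,\delta$ on every edge, as in (11). Since $|f|$ is constant on vertex orbits, $|f|=1+O(\delta)$ everywhere. In particular $f(o)\ne0$ for every such $f$, so $E(t)\cap F_\chi$ has dimension at most one.

The form $\tilde\alpha(x,y)=\operatorname{Arg}(f(y)/f(x))$ is $O(\delta)$, and its sums along closed walks lie in $2\pi\mathbb Z$. From
$$
|f(x)-f(y)|^2\ge4|f(x)||f(y)|\sin^2\big(\tilde\alpha(x,y)/2\big)
$$
we get $Q(\tilde\alpha)\le(1+C_1\delta)t$ for an absolute $C_1$.

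Subtract from $\tilde\alpha$ its orthogonal projection onto the forms $u(y)-u(x)$ with $u$ real and $\Delta$-invariant, and call the result $\alpha$. The divergence of $\alpha$ is invariant and orthogonal to all invariant functions, so it is zero. The subtraction does not change sums along closed walks, or along walks from $o$ to $go$ with $g\in\Delta$. Hence $\alpha\in\mathcal H$, $\chi_\alpha=\chi$ and $Q(\alpha)\le Q(\tilde\alpha)$. Distinct characters give distinct forms, so
$$
N(t)\le\big|\mathcal H\big((1+C_1\delta)t\big)\big|\qquad(t\le s).\tag{13}
$$

**Step 4: the short forms lie on a line.** For large $K$, we have $C_1\delta\le1$ and $2s\le c_0/q$. Then $Y=\mathcal H(2s)$ is finite, and $|Y|\ge N(s)\ge2$.

Suppose that $Y$ spans at least two dimensions. Map it linearly onto a spanning subset of $\mathbb R^2$, and choose $\alpha,\alpha'\in Y$ whose images have the largest absolute determinant. By Cramer's rule, the image of each element of $Y$ has coordinates in $[-1,1]^2$ in this basis. So the translates
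$$
Y+3i\alpha+3i'\alpha',\qquad0\le i,i'<l,
$$
are disjoint. They lie in $\mathcal H(72l^2s)$. Take $l=\lfloor\sqrt{c_0/72}/\delta\rfloor$. Then (12) gives $l^2N(s)\le4n/q$, so $N(s)\le C\delta^2n/q=Cns$. This contradicts the hypothesis once $K>C$.

Thus $Y$ spans a line. By (12), $\mathcal H$ meets this line in a discrete group $\mathbb Z\alpha_1$. With $\kappa=Q(\alpha_1)$,
$$
|\mathcal H(t)|\ge1+2\lfloor\sqrt{t/\kappa}\rfloor,\qquad\text{with equality for }t\le2s.\tag{14}
$$

Combining (12) and (14) at $t=c_0/q$ gives $\sqrt{c_0/(q\kappa)}\le4n/q$, which is the lower bound on $\kappa$. At $t=J^2\kappa\le c_0/q$ they give $N(t)\ge2J+1\ge j+1$, which is (a).

If $s_j\le s$, then (13) and (14) give
$$
j+1\le1+2\big\lfloor\sqrt{(1+C_1\delta)s_j/\kappa}\big\rfloor .
$$
So $J^2\kappa\le(1+C_1\delta)s_j\le c_0/q$, and (a) completes the proof of (b). ∎

### C.4 Proof of Theorem 1

Let $J=\lceil j/2\rceil$.

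**Case $s_j\le j/(Kn)$.** Lemma 4 applies with $s=s_j$. Use (b) for the indices $1$ and $j$, and then (8):
$$
\left|\frac1{s_j}-\frac1{J^2\rho}\right|\le\frac{C_1\delta}{s_j}=2C_1qR\le\frac{24C_1n}{N(s_j)}\le\frac{24C_1n}{j}.
$$

**Case $s_j>j/(Kn)$.** Now $1/s_j<Kn/j$. It suffices to show that $\rho\ge1/(Cjn)$, because then $1/(J^2\rho)\le4Cn/j$.

This is immediate if $\rho>1/(Kn)$. Otherwise Lemma 4 applies with $s=\rho$, and gives $\kappa\le2\rho$. If $J^2\kappa\le c_0/q$, then (a) yields $\kappa\ge s_j/j^2>1/(Kjn)$. If not, multiply $\kappa>c_0/(qj^2)$ by $\kappa\ge c_0q/(16n^2)$ to get $\kappa>c_0/(4jn)$. ∎

## Appendix D Effective neighbors and learning rates

*Proof of Theorem 2.* Put
$$
u_j=\frac{\lambda_j^2}{1-\lambda_j^2},\qquad v_j=\frac1{2\lceil j/2\rceil^2\rho},\qquad\phi(u)=\frac{\epsilon u}{1+\epsilon u}.
$$
On $[0,\infty)$, the function $\phi$ is $\epsilon$-Lipschitz with values in $[0,1]$. We have
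$$
\frac n{n_W(1-\epsilon)}=1+\sum_{j=1}^{n-1}\phi(u_j),\qquad nh(\epsilon)=1+\sum_{j=1}^\infty\phi(v_j).
$$

If $\lambda_j\ge0$, then $|u_j-\frac1{2s_j}|=1-\frac1{2(1+\lambda_j)}\le1$. If $\lambda_j<0$, then $\frac1{2s_j}\le\frac12$, and $1+\lambda_j\ge2/q$ gives $u_j\le q\lambda_j^2/2$. Since $\sum_j\lambda_j^2=n/q$,
$$
\sum_{j=1}^{n-1}\Big|u_j-\frac1{2s_j}\Big|\le2n.\tag{15}
$$

The mean of $s_0,\dots,s_{n-1}$ is $k/q$, so $s_{n-1}\ge1/2$. Theorem 1 at $j=n-1$ then gives $1/\rho\le Cn^2$. Therefore
$$
\sum_{j\ge n}v_j\le Cn.\tag{16}
$$

Finally, Theorem 1 gives
$$
\sum_{j=1}^{n-1}\Big|\phi\Big(\frac1{2s_j}\Big)-\phi(v_j)\Big|\le\sum_{j=1}^{n-1}\min\Big\{1,\frac{C\epsilon n}j\Big\}\le C'\epsilon n\log\frac2\epsilon ,
$$
where we split the sum at $j=\epsilon n$. Together with (15) and (16), this proves (4).

For (5), combine (15), (16), the bound $\sum_{j<n}|\frac1{2s_j}-v_j|\le Cn\log n$ from Theorem 1, and the identity $\sum_{j\ge1}v_j=\pi^2/(6\rho)$. ∎

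*Proof of Corollary 3.* Write $\tau=1/\eta\ge1$ and $\epsilon=\eta(2-\eta)\in[1/\tau,2/\tau]$. Define
$$
\Phi(\tau)=2\tau-1-\frac{\zeta-1}{n_W(1-\epsilon)},\qquad\hat\Phi(\tau)=2\tau-1-(\zeta-1)h(\epsilon).
$$
Both functions are continuous and increase with slope at least 2. By (2), $1/\eta_{\max}=\inf\{\tau\ge1:\Phi(\tau)>0\}$, and likewise for $1/\hat\eta$ and $\hat\Phi$.

Let $\tau_0=\sqrt{\zeta\log\zeta}$. For $\tau\ge\tau_0$, (4) gives $|\Phi-\hat\Phi|\le C\zeta\log(2\tau)/\tau\le C'\tau_0$. At $\tau_1=\max\{\tau_0,1/\hat\eta\}$ we have $\hat\Phi\ge0$, and hence $\Phi(\tau_1+C'\tau_0)>0$. Thus $1/\eta_{\max}\le1/\hat\eta+(1+C')\tau_0$. Exchanging the two functions gives the reverse bound.

The function $h$ decreases in both $n$ and $\rho$. For the two graphs in the statement, we therefore get $1/\eta_{\max}\le1/\eta'_{\max}+C\tau_0$. Multiply by $\eta'_{\max}$ and apply (3) to the second graph. ∎

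## Appendix E Topologies without symmetry

We prove Theorem 4. Constants in this appendix may depend on $p$.

**Construction.** We use two base graphs, each with a volume factor $v$ and a resistance factor $\varrho$.

| Letter | Base graph | $v$ | $\varrho$ |
|---|---|---|---|
| 3 | a 3-regular expander on $M^3$ vertices | $M^3$ | $1$ |
| 4 | a circular ladder with $3M^2$ rungs | $M^2$ | $M^2$ |

Here we use the fact that 3-regular graphs with spectral gap bounded below by an absolute constant exist on every even number of vertices, at least four [16].

In each base graph, subdivide three edges and attach a free half-edge to each new vertex. In the ladder, use three equally spaced rungs. The free ends are called *ports*.

Let $U_0$ be one vertex with three half-edges. Form $U_j$ by replacing each vertex of the base graph for $\omega_j$ by a copy of $U_{j-1}$, matching its three free half-edges to those of the vertex. The final graph $G$ replaces each vertex of the 12-vertex circular ladder by a copy of $U_p$.

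The graph $G$ is simple, connected and 3-regular. Its size is 12 times the product of the sizes of the modified base graphs. Let $V_j$ and $R_j$ be the products of the first $j$ volume and resistance factors. Then
$$
|U_j|\asymp V_j,\qquad R_jV_j=M^{\omega_1+\dots+\omega_j},\qquad R_jV_j^2=M^{6j}.
$$

**Resistances and extensions.** Insert a midpoint in each edge and give every half-edge unit resistance. The energy of a function is the sum of its squared differences along half-edges. We claim:

1. Any two points of $U_j$ have effective resistance at most $CR_j$ within $U_j$.
2. Any three port values with oscillation $a$ extend to $U_j$, within their range, with energy at most $Ca^2/R_j$.

Both claims hold for $U_0$ with $R_0=1$. They also hold for each base graph with $\varrho$ in place of $R_j$. On the expander, resistances are bounded by a constant over the gap, and we extend by a constant away from the ports. On the ladder, we route along a path and interpolate linearly between the three special rungs.

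For the induction in claim 1, take a unit flow of energy $O(\varrho)$ between two midpoints or ports of the base graph. The three currents at a vertex sum to zero. They can be routed through its copy of $U_{j-1}$ with energy at most $CR_{j-1}$ times their sum of squares. The total is $O(R_j)$, and the triangle inequality for resistance handles arbitrary endpoints.

For claim 2, take the extension on the base graph, keep its values at midpoints and ports, and extend into each copy of $U_{j-1}$. This multiplies the energy by at most $C/R_{j-1}$.

**Local variances.** Fix $j$ and a worker $i$. For $0<\epsilon\le1$, let
$$
g_i=[(\epsilon I+I-W)^{-1}]_{ii}=\max_{f\ne0}\frac{f(i)^2}{\epsilon\sum_xf(x)^2+\frac14\sum_{\{x,y\}}(f(x)-f(y))^2},
$$
where the last sum is over edges.

For an upper bound, average $f(i)^2\le2f(x)^2+2(f(i)-f(x))^2$ over the copy of $U_j$ that contains $i$, and use claim 1. For a lower bound, set $f=1$ on the ports of that copy and $f=0$ on all other ports of copies of $U_j$, and extend by claim 2. This function takes values in $[0,1]$, equals 1 on the copy containing $i$, vanishes outside four copies, and has energy $O(1/R_j)$. We obtain
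$$
\frac1{C(\epsilon V_j+1/R_j)}\le g_i\le C\Big(\frac1{\epsilon V_j}+R_j\Big).\tag{17}
$$

**Learning rates.** The eigenvalues of $W$ lie in $[-1/2,1]$, where $1-\gamma\lambda^2\asymp\epsilon+1-\lambda$. Since $b_i\ge1/4$,
$$
b_i\le[(I-\gamma W^2)^{-1}]_{ii}=1+\gamma b_i\le5b_i .
$$
Hence $b_i\asymp g_i$. Take $\zeta=R_jV_j^2$ and $\eta=t/(R_jV_j)\le1$, and recall that $\epsilon\asymp\eta$. By (17), every worker satisfies
$$
\frac{t^2}{C(1+t)}\le(\zeta-1)\eta^2b_i\le C(t+t^2).
$$
By Lemma 1, $\eta$ is stable for all $t$ below one constant and unstable for all $t$ above another. So $1/\eta_{\max}\asymp R_jV_j$.

**The gap.** By claim 1, all resistances in $G$ are $O(R_p)$. For any $f$ with mean $\bar f$, the sum $\sum_x(f(x)-\bar f)^2$ is thus at most $CnR_p$ times the energy of $f$. This gives $\rho\ge1/(CR_pV_p)$.

For $j=p$, the test function above equals 1 on one of the twelve copies of $U_p$ and vanishes on eight of them. Its energy is $O(1/R_p)$, so $\rho\le C/(R_pV_p)$. ∎
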